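# Likelihood-informed subspaces can be uninformed up to exponential rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-independent likelihood-informed (DILI) MCMC builds its proposals on the leading eigenvectors of the posterior mean of the Gauss–Newton Hessian. We determine how far this subspace can be from the best one for a nonlinear, dissipative scalar diffusion that runs for a time $T$ before a fixed set of noisy observations begins. The best subspace of rank $r$ approximates the posterior with total variation error of order $r^{-3/2}$, uniformly in $T$. If the second moment Lyapunov exponent $\Lambda(2)$ is positive, the DILI subspace needs rank of order $e^{\Lambda(2)T/4}$. At ranks of smaller order, its coordinates asymptotically keep their prior law. This applies to the double-well drift on which DILI was first tested. With the time step of that test, the *last* $k$ eigenvectors capture the posterior up to an error exponentially small in $k$. Dividing each local Hessian $H$ by $\sqrt{1+\operatorname{tr}H}$ before averaging attains the optimal rate for every drift in our class, and no smaller nonnegative power of this divisor does.

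*Keywords:* Markov chain Monte Carlo, likelihood-informed subspace, lower bounds, moment Lyapunov exponent, conditioned diffusion

## 1. Introduction

A posterior distribution over functions often differs from its prior in only a few directions. The DILI samplers of Cui, Law and Marzouk [1] use a tailored proposal in these directions and a preconditioned Crank–Nicolson (pCN) proposal in the others. The chosen directions form the global *likelihood-informed subspace* (LIS) of [2], the dominant eigenspace of the posterior-averaged, prior-preconditioned Gauss–Newton Hessian. This choice is optimal for linear forward models [3]. We ask how much it can lose for nonlinear ones.

Most previous work bounds the approximation error from above. Zahm et al. [4] replace the Hessian by the second moment of the log-likelihood gradient and control the Kullback–Leibler error by the discarded eigenvalues. Other divergences and sampling errors are treated in [5, 6]. Minimizing such a bound need not minimize the error. The closest negative result that we know is in [7], where a sum of sines with chosen amplitudes and frequencies leads a gradient-based method to the worst projector. Diffusions in a double-well potential, by contrast, have served to illustrate the success of these methods [1, 8].

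We show that this same model produces an exponential failure, and we find its exact rate. The only change to the experiment of [1] is that the particle moves for a time $T$ before it is first observed. It forgets its early forcing, so the rank needed for a given accuracy stays bounded as $T$ grows. Rare paths, however, linger near the top of the barrier and remain very sensitive to that forcing. They dominate the averaged Hessian and put exponentially many irrelevant eigenvectors ahead of the relevant ones. An estimate from $m$ independent samples inherits the problem: for long waiting times, its number of irrelevant leading eigenvectors grows as a power of $m$. We also prove a lower bound for all subspaces and match it by reweighting the local Hessians.

Several ingredients are known. Moment Lyapunov exponents are classical [9], and the integrability of tangent processes of gradient diffusions is studied through Feynman–Kac semigroups in [10]. Decay of their first moment in one dimension reflects the intertwining relation of [11]. Modifications of active subspaces that reduce the influence of large gradients have been proposed before; see, e.g., [12]. Our lower bound for all subspaces uses a quadratic function of unobserved noise, as do lower bounds for numerical SDE schemes [13]. Our eigenvalue bounds use the small-ball method [14]. The contribution here is the resulting sharp comparison between the LIS and the best subspace.

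Section 2 sets up the problem and Section 3 states the general results. Sections 4 and 5 treat the double well in continuous and discrete time, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2. Theoretical background

### 2.1. Bayesian path reconstruction

Fix observation times $0=t_1<\dots<t_{N_y}=\tau$, a noise level $\sigma>0$ and any data $y\in\mathbb R^{N_y}$. For an integer $T\ge4$, let
$$dp_t=f(p_t)\,dt+du_t,\qquad p_{-T}=0,$$
where $u$ is a Brownian motion under the prior $\mu_0$. The whitened parameter $v=\dot u$ is white noise on $L^2(-T,\tau)$. Put
$$F=(p_{t_i})_{i\le N_y},\qquad \eta=\frac{|F-y|^2}{2\sigma^2},\qquad L=e^{-\eta},\qquad Z=\mathbb EL,\qquad \mu_y=Z^{-1}L\,\mu_0 .$$
Unmarked expectations and probabilities refer to the prior.

**Assumption 2.1.** The drift $f$ is $C^4$ and not affine, its derivatives of orders one to four are bounded, and $\limsup_{|x|\to\infty}f'(x)<0$.

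This assumption holds throughout, and $b=\sup|f'|$. Positive constants $c,C$ may depend on $f,\sigma,y$, the observation times and fixed exponents or thresholds. They never depend on $T$, on a rank or on a sample size.

### 2.2. Global likelihood-informed subspace

The gradients of the observations and the whitened Gauss–Newton Hessian are
$$J_i(t)=\mathbf 1_{t\le t_i}\exp\int_t^{t_i}f'(p_s)\,ds,\qquad H=\sigma^{-2}\sum_iJ_i\otimes J_i .$$
The global LIS of [1] is a leading eigenspace of $\mathbb E_{\mu_y}H$.

For an orthogonal projector $\Pi$, possibly of infinite rank, write $\Pi^\perp=I-\Pi$ and
$$\mu_y^\Pi=Z^{-1}\mathbb E[L\mid\Pi v]\,\mu_0,\qquad 
\mathcal E(\Pi)=\|\mu_y-\mu_y^\Pi\|_{\rm TV}=\frac{1}{2Z}\,\mathbb E\bigl|L-\mathbb E[L\mid\Pi v]\bigr| .$$
Conditional expectation contracts $L^1$, so every probability measure $g(\Pi v)\mu_0$ has error at least $\mathcal E(\Pi)/2$.

A small value of $\mathcal E(\Pi)$ means that the subspace captures the posterior. A small value of $\mathcal E(\Pi^\perp)$ means that it is *uninformed*: the posterior is close to a law under which $\Pi v$ has its prior distribution and is independent of $\Pi^\perp v$. In particular, $\|\mu_y^\Pi-\mu_0\|_{\rm TV}\le\mathcal E(\Pi^\perp)$.

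### 2.3. Moment Lyapunov exponents

Define
$$\Lambda(q)=\sup_{\|\psi\|_{L^2(\mathbb R)}=1}\int\Bigl[(q-\tfrac12)f'\psi^2-\tfrac12f^2\psi^2-\tfrac12(\psi')^2\Bigr]dx. \tag{1}$$
This is the growth rate of the $q$th moment of $\exp\int_0^tf'(p_s)ds$; see Appendix B. The function $\Lambda$ is convex, and the supremum is attained (Appendix A).

At $q=1$ the integral equals $-\frac12\int(\psi'+f\psi)^2$. It could vanish only for $\psi\propto\exp(-\int_0^xf)$, which is not square integrable. Hence
$$\Lambda(1)<0. \tag{2}$$
If $\Lambda(2)>0$, then $\Lambda$ has a unique zero $q_*$ in $(1,2)$.

## 3. Limits of likelihood-informed subspaces

### 3.1. Best possible subspace

We begin with a bound that no construction can improve.

**Theorem 3.1.** *For $r\ge1$, every orthogonal projector of rank at most $r$ satisfies $\mathcal E(\Pi)\ge c\,r^{-3/2}$. In particular, $\|\mu_y-\mu_0\|_{\rm TV}\ge c$.*

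*Proof.* See Appendix C. ∎

### 3.2. Reweighted Hessian averages

For $q\in[1,2]$, define
$$W=(1+\operatorname{tr}H)^{1/2},\qquad S_q=\mathbb E_{\mu_y}\bigl[W^{q-2}H\bigr].$$
Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $S_q$, and let $\Pi_r$ project onto its first $r$ eigenvectors, with ties broken arbitrarily. The LIS of [1] is the case $q=2$. Other values of $q$ require only a scalar weight computed from the local eigenvalues.

Each $S_q$ gives an error bound. Combining the $L^1$ Poincaré inequality (A1), the estimate $\|\Pi^\perp\nabla\eta\|^2\le2\eta\operatorname{tr}(\Pi^\perp H)$ and Cauchy–Schwarz yields
$$\mathcal E(\Pi)^2\le\frac\pi8\bigl(\mathbb E_{\mu_y}\|\Pi^\perp\nabla\eta\|\bigr)^2\le\frac\pi4\,\mathbb E_{\mu_y}[\eta W^{2-q}]\;\operatorname{tr}(\Pi^\perp S_q). \tag{3}$$
The sign of $\Lambda(q)$ decides whether the minimizer of this bound is useful.

**Theorem 3.2.** *Let $q\in[1,2]$ with $\Lambda(q)\ne0$, and set $R_T=\exp(\max\{\Lambda(q),0\}\,T/4)$. Then*
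$$c\,(R_T/j)^4\le\rho_j\le C\,(R_T/j)^4\qquad(j\ge1). \tag{4}$$

1. *If $\Lambda(q)<0$, and in particular if $q=1$, then $\mathcal E(\Pi_r)\le Cr^{-3/2}$.*
2. *If $\Lambda(q)>0$, then $\mathcal E(\Pi_r^\perp)\le C(r/R_T)^\gamma$, where $\gamma=\min\{1,|\Lambda(1)|/b\}$.*
3. *If $\Lambda(q)>0$, $T\to\infty$ and $r/R_T\to\infty$, then $\mathcal E(\Pi_r)\to0$.*

*Proof.* See Appendix D. ∎

Thus $S_1$ is optimal up to a constant at every rank and every $T$. When $\Lambda(2)>0$, the original LIS changes from uninformed to accurate at rank of order $e^{\Lambda(2)T/4}$. By (4), truncation at a fixed eigenvalue threshold also selects a rank of this order.

**Remark 3.3.** Part 2 with $q=2$ also holds for three other diagnostic operators: $\mathbb EH$ [15], $\mathbb E_{\mu_y}[\nabla\eta\otimes\nabla\eta]$ [4] and $\mathbb E[\nabla\eta\otimes\nabla\eta]$ [16]. The proof is at the end of Appendix D.

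### 3.3. Monte Carlo construction

Since rare paths cause the failure, one might hope that a finite sample avoids it. Let $\widehat S_q$ be the average of $W^{q-2}H$ over $m$ independent posterior samples, with leading projectors $\widehat\Pi_r$.

**Theorem 3.4.** *Suppose $\Lambda(2)>0$, and put $\kappa=(2-q_*)/(2+3q_*)$.*

1. *Let $m\to\infty$ and $T/\log m\to\infty$. For fixed $\varrho>0$, the number $\hat r$ of eigenvalues of $\widehat S_2$ that are at least $\varrho$ satisfies $\log\hat r/\log m\to\kappa$ in probability. If $r\le m^\alpha$ for a fixed $\alpha\in(0,\kappa)$, then $\mathcal E(\widehat\Pi_r^\perp)\to0$ in probability.*
2. *For every $q\in(1,q_*)$ and all $T,m,r$, the projectors of $\widehat S_1$ have mean squared error $\mathcal E(\widehat\Pi_r)^2$ at most $C(r^{-3}+r^{1/2}m^{1/q-1})$.*

*Proof.* See Appendix E. ∎

### 3.4. DILI samplers

Fix a finite-rank projector $\Pi$. A *block sampler* first updates $\Pi v$ by any $\mu_y$-invariant kernel that leaves $\Pi^\perp v$ unchanged. It then makes a Metropolis step on the complement with proposal
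$$\Pi^\perp v^*=a\,\Pi^\perp v+\sqrt{1-a^2}\,\Pi^\perp\xi,\qquad \xi\sim\mu_0,\quad |a|<1. \tag{5}$$
This class contains MGLI-Prior and MGLI-Langevin of [1] with fixed operators. It also allows Hamiltonian or exact conditional sampling within the LIS. The all-at-once sampler LI-Prior uses a prior-reversible proposal whose complementary part is (5). We take the reference point of these proposals to be the prior mean.

**Corollary 3.5.**

1. *Let $\Lambda(2)>0$ and let $\Pi=\Pi_r$ come from $S_2$. Any block sampler or LI-Prior chain $(v_k)$ with fixed operators and $v_0\sim\mu_y$ can be coupled to a stationary plain pCN chain $(v_k')$ with the same $a$ so that, for $n\ge1$,*
$$\Pr\bigl(\Pi^\perp v_k\ne\Pi^\perp v_k'\text{ for some }k\le n\bigr)+\mathrm E\min\{1,|F(v_n)-F(v_n')|\}\le Cn\,(r/R_T)^\gamma .$$
2. *Let $\Pi=\Pi_r$ come from $S_1$. For the stationary block sampler with exact conditional updates and $a=0$, the law of $(v_0,v_1)$ is within $Cr^{-3/2}$ of $\mu_y\otimes\mu_y$ in total variation.*

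*Proof.* See Appendix F. ∎

At subexponential rank, therefore, even exact sampling within the original LIS reproduces the predictions of plain pCN for exponentially many iterations.

## 4. Example 1: Double-well diffusion

The drift used in [1] is
$$f(x)=\beta x\,\frac{1-x^2}{1+x^2}=-\beta x+\frac{2\beta x}{1+x^2},$$
with $\beta=10$. For every $\beta>0$ it satisfies Assumption 2.1, together with
$$|f(x)|\le\beta|x|,\qquad f'(x)\ge\beta(1-6x^2),\qquad -\tfrac54\beta\le f'\le\beta. \tag{6}$$
In (1), let $\psi^2$ be the $\mathcal N(0,s)$ density. By (6), the integral is at least $(q-\frac12)\beta(1-6s)-\beta^2s/2-1/(8s)$. Optimizing over $s$ gives
$$\Lambda(q)\ge\tfrac12\Bigl[(2q-1)\beta-\sqrt{\beta^2+6(2q-1)\beta}\Bigr]. \tag{7}$$

Hence $\Lambda(2)>0$ whenever $\beta>9/4$. For $\beta=10$ we obtain
$$\Lambda(2)\ge15-\sqrt{70}>6.6,\qquad q_*<1.18,\qquad\kappa>1/7 .$$
The span of the first $e^{1.65T}$ LIS eigenvectors is thus asymptotically uninformed.

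For any $q\in(1,2]$, the right side of (7) is positive once $\beta$ is large. So $q=1$ is the only exponent in $[1,2]$ that attains the optimal rate, uniformly in $T$, for every drift in Assumption 2.1.

## 5. Example 2: Euler–Maruyama discretization

We now use the discretization of [1]:
$$p_n=p_{n-1}+hf(p_{n-1})+\sqrt h\,v_n,\qquad\beta=10,\quad h=10^{-2}.$$
The observation times lie on the grid, and $v$ is standard Gaussian in dimension $N=(T+\tau)/h$. We define $H$, $S_2$ and $\mathcal E$ from this discrete model. The irrelevant eigenvectors now fill almost the whole space.

**Theorem 5.1.** *For the discrete operator $S_2$ and $\tau/h+2\le k<N$,*
$$\rho_{N-k}\ge c\,e^{k/40},\qquad \mathcal E(\Pi_{N-k}^\perp)\le Ce^{-ck}.$$

*Proof.* See Appendix G. ∎

Any fixed threshold therefore retains $N-O(1)$ directions. Yet the $k$ eigenvectors ranked *least* informed capture the posterior to within $Ce^{-ck}$, uniformly in $T$.

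## 6. Conclusions

For scalar diffusions observed after a long wait, the global LIS can exceed the necessary rank by an exponential factor. Its rank is governed by the second moment of the sensitivities, whereas the total variation error is controlled by their first moment. Averaging $H/\sqrt{1+\operatorname{tr}H}$ removes the loss, and no linear subspace improves on the result by more than a constant factor.

The experiments of [1] contain no long unobserved interval, and our results do not contradict them. We have not treated the critical case $\Lambda(q)=0$, correlated samples in the Hessian average, ongoing adaptation, or the all-at-once LI-Langevin proposal. For multidimensional diffusions (2) can fail, and we make no optimality claim for $S_1$ there.

## Appendix A. Quoted results

**(A1) Gaussian $L^1$ Poincaré inequality** [17], applied conditionally on $\Pi v$. If $G$ has a square-integrable Malliavin gradient, then
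$$\mathbb E|G-\mathbb E[G\mid\Pi v]|\le\sqrt{\pi/2}\;\mathbb E\|\Pi^\perp\nabla G\|.$$

**(A2) Ground states** [18]. A Schrödinger operator on $\mathbb R$ whose continuous potential tends to $+\infty$ has discrete spectrum and a strictly positive ground state.

**(A3) Relative Vapnik–Chervonenkis inequality** [19]. Suppose a class of sets has shatter coefficient $s(\cdot)$ and each member has probability at least $P$. With probability at least $1-4s(2m)e^{-mP/16}$, every member contains at least $mP/2$ of $m$ independent samples.

**(A4) Harris' theorem** [20]. Suppose a chain on $\mathbb R$ has a positive continuous transition density and $\mathbb E^x|p_1|\le\vartheta_0|x|+C$ with $\vartheta_0<1$. Then $|\mathbb E^xp_k-p_\infty|\le C\vartheta^k(1+|x|)$ for some constants $p_\infty$ and $\vartheta\in(0,1)$.

## Appendix B. Preliminary estimates

Write $\mathbb E^x,\mathbb P^x$ for the diffusion started from $x$ at time zero, and $A_t=\exp\int_0^tf'(p_s)ds$. Let $(\mathcal F_t)$ be the natural filtration, $V(x)=\int_0^xf$, and $\nu\propto e^{2V}$ the reversible probability measure.

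**Densities.** By Girsanov's theorem, $\mathbb P^x$ has full support among continuous paths from $x$ on any bounded time interval. The transition density is
$$k_t(x,x')=\frac{e^{-(x'-x)^2/2t}}{\sqrt{2\pi t}}\,e^{V(x')-V(x)}\;\mathbb E^{\rm bridge}\exp\Bigl(-\frac12\int_0^t(f^2+f')\Bigr).$$
It is positive and continuous, and the last factor is at most $e^{bt/2}$. Thus $k_t(\pm1,x')$ is bounded for $t\le1$ and $|x'|\le\frac12$. Stopping on entry to $[-1,1]$ gives $\sup_xk_1(x,0)<\infty$. Reversibility then gives $k_1(0,\cdot)\le C\nu$.

Since $xf(x)\le C-cx^2$, we have $\mathbb E|p_t|^4\le C$, and $\mathbb E|p_t-p_s|^4\le C|t-s|^2$ for bounded $|t-s|$. Invariance of $\nu$, and tightness at time $t-1$, now give
$$c\,\mathbf 1_{[-1,1]}\,dx\le\operatorname{Law}(p_t)\le C\nu\qquad(t\ge-T+1). \tag{8}$$
The function $w(x)=\mathbb E[L\mid p_0=x]$ is positive, continuous and independent of $T$. Hence $c\le Z\le1$ and $\mu_y\le C\mu_0$.

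**Moments.** The semigroup $P^q_tg(x)=\mathbb E^x[A_t^qg(p_t)]$ is self-adjoint on $L^2(\nu)$. Conjugation by $e^V$ turns its generator into $\frac12\partial^2-\frac12f^2+(q-\frac12)f'$, so its norm is $e^{\Lambda(q)t}$. Put $G_k=J_1(-k)$. By (8),
$$\bigl\|\mathbb E[G_k^q\mid\mathcal F_{-k}]\bigr\|_{L^2}\le Ce^{\Lambda(q)k}\qquad(0\le k<T). \tag{9}$$

Conversely, fix $M$ and a nondegenerate interval $I$. On the first and last unit of time, bound the transition density below and use $f'\ge-b$. Together with (A2), this gives
$$\mathbb E^x[A_k^q;\,p_k\in I]\ge c\,\langle\mathbf 1_{[-1,1]},P^q_{k-2}\mathbf 1_{[-1,1]}\rangle_\nu\ge c\,e^{\Lambda(q)k} \tag{10}$$
for $|x|\le M$ and $k\ge2$, with constants depending on $M$ and $I$.

Call $[-k-1,-k]$ a *cell of level $k$*, for $0\le k<T$. The intervals $[t_i,t_{i+1}]$ are further cells of level $0$. On a cell of level $k$ we have $|J_i|\le CG_k$. Also $W\ge cG_k$ for each $k$, and $W^q\le C\sum_kG_k^q$ for $q\le2$. Let $Q_K$ denote multiplication by $\mathbf 1_{t\ge-K}$. By (2) and (9),
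$$\mathbb EW^q\le CR_T^4\quad\text{if }\Lambda(q)\ne0,\qquad \mathbb EW\le C,\qquad\mathbb E\|Q_K^\perp J_i\|\le Ce^{\Lambda(1)K}. \tag{11}$$

**Uninformed directions.** Set $d(\Pi)=\sum_i\mathbb E\|\Pi J_i\|$. Since $L|F-y|$ is bounded, (A1) gives
$$\mathcal E(\Pi^\perp)+\mathbb E\bigl|F-\mathbb E[F\mid\Pi^\perp v]\bigr|\le C\,d(\Pi). \tag{12}$$

**Lemma B.1.** *Let $S\ge0$ satisfy $\|Q_KSQ_K\|\le Ce^{2bK}$ for all integers $K\ge0$. If $\Pi$ projects onto eigenvectors of $S$ with eigenvalues at least $\rho>0$, then $d(\Pi)\le C\rho^{-\gamma/4}$.*

*Proof.* By (11) we may assume $\rho\ge1$. From $\Pi\le S/\rho$ we get $\|\Pi Q_K\|\le Ce^{bK}\rho^{-1/2}$. Therefore
$$d(\Pi)\le C\bigl(e^{bK}\rho^{-1/2}+e^{\Lambda(1)K}\bigr).$$
Take $K=\lfloor(\log\rho)/(4b)\rfloor$. ∎

The hypothesis holds for $S_q$ and for every realization of $\widehat S_q$, because $\|Q_KJ_i\|\le Ce^{bK}$ on every path.

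**Lemma B.2.** *There are $c_0>0$ and $M\ge1$ with the following property. For $j\ge1$ and $0\le k\le T-2$, there is a $j$-dimensional space $\mathcal V\subset L^2(-k-1,-k)$ such that, for each unit vector $\phi\in\mathcal V$,*
$$|p_{-k}|\le M,\qquad|\langle\phi,J_1\rangle|\ge c_0j^{-2}G_k$$
*on an $\mathcal F_{-k}$-measurable event of probability at least $c_0$.*

*Proof.* By (8), $|p_{-k-1}|\le1$ with probability at least $c$. Condition on such a starting point and shift the cell to $[0,1]$. There $J_1=G_{k+1}Y$, where $Y=1/A$ and $G_{k+1}\ge e^{-b}G_k$.

Let $\psi\in C_c^\infty(1-\epsilon,1)$ with $\epsilon\le\frac12$. Integration by parts and Itô's formula for $\dot Y=-f'(p)Y$ give
$$X:=\int\psi''Y\,dt=-\int\psi f''(p)Y\,du+\int\psi\,\bigl(f'^2-ff''-\tfrac12f'''\bigr)(p)\,Y\,dt .$$
The stochastic integral has $L^4$ norm at most $C\|\psi\|$. Its $L^2$ norm is at least $c\|\psi\|$, because $\mathbb E^xf''(p_t)^2\ge c$ for $|x|\le1$ and $t\in[\frac12,1]$. The last integral has $L^4$ norm at most $C\sqrt\epsilon\,\|\psi\|$.

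Fix $\epsilon$ small. The Paley–Zygmund inequality then gives $\mathbb P^x(|X|\ge c\|\psi\|)\ge c$. For large $M$, imposing $|p_1|\le M$ removes at most half of this lower bound.

Finally, let $\psi$ range over the span of $j$ disjoint copies of a fixed bump, each rescaled to width $\epsilon/j$. On this span $\|\psi''\|=Cj^2\|\psi\|$. Take $\mathcal V$ to consist of these second derivatives. ∎

## Appendix C. Proof of Theorem 3.1

It suffices to treat large $r$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. Put $n=2r$ and $\psi_l(t)=\psi(nt+l)$ for $1\le l\le n$. These functions have disjoint supports in $(-1,0)$.

Choose an $r$-dimensional subspace $U\subset\operatorname{span}\{\psi_l'\}$ orthogonal to the range of $\Pi$. Let $z$ be the projection of $v$ onto $U$, and put
$$\delta(t)=\int_{-T}^tz,\qquad\bar u=u-\delta .$$
Then $z$ is standard Gaussian in $U$ and independent of $\bar u$, while $\Pi v$ is a function of $\bar u$. The coefficients of $\delta$ in the $\psi_l$ are centered Gaussians of variance at most $C/n$. Hence, for a constant $c_1>0$,
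$$\|\delta\|=c_1\|z\|/n,\qquad\mathbb E\|\delta\|_\infty^4\le Cn^{-2}\log^2n. \tag{13}$$

Let $p^s$ be the path driven by $\bar u+s\delta$, let $\ell(s)$ be its likelihood, and put $\bar p=p^0$. The variational equations and Grönwall's inequality on $[-1,\tau]$ give $\|\partial_s^kp^s\|_\infty\le C\|\delta\|_\infty^k$ for $1\le k\le4$. Thus $|\ell^{(4)}|\le C\|\delta\|_\infty^4$.

At $s=0$ we have $\partial_sp^s=\delta+\omega$, where
$$\omega(t)=\int_{-1}^tf'(\bar p_{t'})\,e^{\int_{t'}^tf'(\bar p)}\,\delta(t')\,dt' .$$
With the forcing after time zero held fixed, the likelihood is a function $\mathsf L$ of $p_0$. It satisfies $|\mathsf L''|\le C$ and
$$\mathsf L'(\bar p_0)=-\sigma^{-2}\ell(0)\sum_i(\bar p_{t_i}-y_i)\,e^{\int_0^{t_i}f'(\bar p)}.$$
The second variational equation gives
$$\ell''(0)=\mathsf L'(\bar p_0)\int_{-1}^0e^{\int_t^0f'(\bar p)}f''(\bar p_t)\,(\delta+\omega)^2\,dt+\mathsf L''(\bar p_0)\,\omega(0)^2. \tag{14}$$
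Given $\bar u$, this is a quadratic form $\mathcal Q(z)$.

Choose $x_0\ne y_1$ with $f''(x_0)\ne0$. Choose a continuous path $p^*$ that equals $x_0$ on $[-1,0]$ and equals $y_i$ at $t_i$ for $i\ge2$. Let $B$ be the event that $|\bar p-p^*|\le\epsilon$ on $[-1,\tau]$.

On $B$ and for $t\le0$, the kernel defining $\omega$ is within $C\epsilon$ of $f'(x_0)e^{f'(x_0)(t-t')}$. Each $\psi_l$ has mean zero, so $|\int_{-1}^t\delta|\le n^{-1/2}\|\delta\|$. Integration by parts gives
$$\sup_{[-1,0]}|\omega|\le C(\epsilon+n^{-1/2})\|\delta\| .$$
Fix $\epsilon$ small. On $B$, the factors $\mathsf L'(\bar p_0)$ and $f''(\bar p_t)$ in (14) have fixed signs and are bounded away from zero. So for large $n$ the form $\mathcal Q$ is definite on $B$, with $|\mathcal Q(z)|\ge cn^{-2}\|z\|^2$.

Moreover, $\mathbb P(B)\ge c$ for large $n$. Indeed, (8) at time $-2$ and full support put $p$ within $\epsilon/2$ of $p^*$ with probability at least $c$. The difference $\|p-\bar p\|_\infty\le C\|\delta\|_\infty$ tends to zero in probability by (13).

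Let $m_r$ be the median of $\|z\|^2$ and let $\chi=\operatorname{sign}(\|z\|^2-m_r)$. This variable has mean zero and is even in $z$. It is therefore orthogonal to the terms of orders zero, one and three in the Taylor expansion of $L=\ell(1)$. By rotational invariance and (13),
$$\mathbb E[\chi L\mid\bar u]=\frac{\operatorname{tr}\mathcal Q}{2r}\;\mathbb E\bigl|\|z\|^2-m_r\bigr|+O(r^{-2}\log^2r).$$
The expectation on the right is at least $c\sqrt r$ by the central limit theorem. Thus $|\mathbb E[\chi L\mid\bar u]|\ge cr^{-3/2}$ on $B$. Since $\mathbb E[L\mid\Pi v]$ is a function of $\bar u$,
$$2Z\,\mathcal E(\Pi)\ge\mathbb E\bigl|\mathbb E[\chi L\mid\bar u]\bigr|\ge cr^{-3/2}.\qquad∎$$

## Appendix D. Proof of Theorem 3.2

Write $\Lambda=\Lambda(q)$.

**Upper bound on the eigenvalues.** Let $[s,s+\ell]$ lie in a cell of level $k$. There $\dot J_i=-f'(p)J_i$, so
$$|\dot J_i(t)-\dot J_i(s)|\le CG_k(|p_t-p_s|+\ell).$$
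The squared $L^2$ distance of $J_i$ from its tangent line is at most $\ell^2\int_s^{s+\ell}|\dot J_i(t)-\dot J_i(s)|^2dt$. We have $W^{q-2}\le CG_k^{q-2}$. By (9) and Cauchy–Schwarz,
$$\mathbb E[G_k^q|p_t-p_s|^2]\le C\ell e^{\Lambda k};$$
at level zero this is immediate from $G_0=1$. The squared distance, weighted by $W^{q-2}$, therefore has mean at most $C\ell^4e^{\Lambda k}$.

Divide each cell of level $k$ into $n_k$ equal pieces and project onto piecewise affine functions, using the zero space when $n_k=0$. Call the resulting projector $\Pi$. The cell contributes at most $Ce^{\Lambda k}(1+n_k)^{-3}$ to $\operatorname{tr}(\Pi^\perp S_q)$. Choose
$$R=\sum_{k<T}e^{\Lambda k/4}\le CR_T,\qquad n_k=\Bigl\lfloor\frac{re^{\Lambda k/4}}{2N_yR}\Bigr\rfloor .$$
Then $\Pi$ has rank at most $r$, and summing over cells gives
$$\sum_{j>r}\rho_j\le CR_T^4\,r^{-3}. \tag{15}$$
Taking $r=\lfloor j/2\rfloor$ proves the upper bound in (4) for $j\ge2$. For $j=1$, use (11).

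**Lower bound on the eigenvalues.** Apply Lemma B.2 with $k=T-2$ if $\Lambda>0$, and with $k=2$ otherwise. For a unit vector $\phi\in\mathcal V$, put $X=\langle\phi,J_1\rangle$. The Markov property at time $-k$ and (10) give
$$\mathbb E_{\mu_y}|X|^q\ge\mathbb E[w(p_0)|X|^q]\ge cj^{-2q}R_T^4 .$$
By Hölder's inequality,
$$\mathbb E_{\mu_y}|X|^q\le\bigl(\sigma^2\langle\phi,S_q\phi\rangle\bigr)^{q/2}\bigl(\mathbb E_{\mu_y}W^q\bigr)^{1-q/2}.$$
With (11), this gives $\langle\phi,S_q\phi\rangle\ge cj^{-4}R_T^4$. The min–max principle completes (4).

**Parts 1 and 2.** We have $\mathbb E_{\mu_y}[\eta W^{2-q}]\le C\,\mathbb E[\eta e^{-\eta}W]\le C$. Part 1 now follows from (3) and (15). By (4) and Lemma B.1,
$$d(\Pi_r)\le C(r/R_T)^\gamma. \tag{16}$$
Together with (12), this proves part 2.

**Part 3.** By (4), $\rho_{r+1}\to0$. Fix an integer $K\ge1$ and $\phi\in L^2(-K,\tau)$. We first show that $\psi_T=\Pi_r^\perp\phi$ tends to zero.

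We have $\langle\psi_T,S_q\psi_T\rangle\le\rho_{r+1}\|\phi\|^2\to0$. The variables $1/L$ and $W$ are tight uniformly in $T$, so $\langle\psi_T,J_{N_y}\rangle\to0$ in prior probability. Divide by $J_{N_y}(-K)\ge e^{-b(K+\tau)}$. This gives $X_T+Y(\psi_T)\to0$ in probability, where $X_T$ is $\mathcal F_{-K}$-measurable and
$$Y(\psi)=\int_{-K}^\tau\psi(t)\exp\Bigl(-\int_{-K}^tf'(p_s)\,ds\Bigr)dt .$$
The variables $Y(\psi_T)$ are uniformly bounded. Truncating $X_T$ at the same bound shows that $\mathbb E\operatorname{Var}(Y(\psi_T)\mid\mathcal F_{-K})\to0$. By (8),
$$\int_{-1}^1\operatorname{Var}\bigl(Y(\psi_T)\mid p_{-K}=x\bigr)\,dx\to0 .$$

Let $\psi$ be a weak subsequential limit of $Q_K\psi_T$. By bounded convergence, $Y(\psi)$ is almost surely constant for some starting point $x$. By continuity and full support, it is constant on all continuous paths from $x$.

Approximating constant paths shows that the entire function $\lambda\mapsto\int_{-K}^\tau\psi(t)e^{-\lambda(t+K)}dt$ is constant on the range of $f'$. That range is a nondegenerate interval, and the function tends to zero as $\lambda\to+\infty$. It therefore vanishes identically, and $\psi=0$. Consequently $\|\psi_T\|^2=\langle\phi,\psi_T\rangle\to0$.

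The functions $Q_KJ_i$ are uniformly bounded and Lipschitz on $[-K,t_i]$. They thus lie in a fixed compact subset of $L^2(-K,\tau)$, on which $\Pi_r^\perp\to0$ uniformly. By (11), $\limsup d(\Pi_r^\perp)\le Ce^{\Lambda(1)K}$. Let $K\to\infty$ and apply (12). ∎

**Proof of Remark 3.3.** For $\phi$ supported in negative times,
$$\langle\phi,\nabla\eta\rangle=\Theta\,\langle\phi,J_1\rangle,\qquad\Theta=\sigma^{-2}\sum_i(p_{t_i}-y_i)J_i(0).$$
Each of the three quadratic forms is therefore at least $\mathbb E[\tilde w(p_0)\langle\phi,J_1\rangle^2]$. Here $\tilde w$ is, respectively, $\sigma^{-2}$, $\mathbb E[L\Theta^2\mid p_0]$ or $\mathbb E[\Theta^2\mid p_0]$. It is continuous, and by full support it is positive away from $y_1$. Lemma B.2 and (10) then give the lower bound in (4). The hypothesis of Lemma B.1 holds because $\mathbb E\eta\le C$, so (16) follows as before. ∎

## Appendix E. Proof of Theorem 3.4

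Put $\kappa_q=(2-q)/(2+3q)$.

**Upper bound on $\hat r$.** Fix $q\in[1,q_*)$ and $x\ge1$. By (11), the expected number of samples with $W>x$ is at most $Cmx^{-q}$. Each contributes rank at most $N_y$.

The other samples satisfy $H\le x^{2-q}W^{q-2}H$. Compress their contribution to the complement of the first $n$ eigenvectors of $S_q$. By (15), its expected trace is at most $Cx^{2-q}n^{-3}$. By interlacing, the mean of $\hat r$ is at most
$$C\bigl(mx^{-q}+n+x^{2-q}n^{-3}\bigr).$$
The choices $x=m^{4/(2+3q)}$ and $n=\lceil m^{\kappa_q}\rceil$ make this $O(m^{\kappa_q})$. Apply Markov's inequality and let $q\uparrow q_*$.

**Lower bound on $\hat r$.** Fix $\alpha\in(0,\kappa)$ and choose $q\in(q_*,2)$ with $\kappa_q>\alpha$. Start the diffusion uniformly on $[-1,1]$, and split the range $[-bk,bk]$ of $\log A_k$ into unit intervals. By (10), some level $\lambda$ satisfies
$$\Pr(A_k\ge\lambda,\ |p_k|\le1)\ge ck^{-1}e^{\Lambda(q)k}\lambda^{-q}.$$
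From any $|x'|\le M$, the law after one unit of time dominates a fixed multiple of this uniform law, and $A_1\ge e^{-b}$. So for one large fixed $k$, with $\lambda_0=e^{-b}\lambda$,
$$\mathbb P^{x'}(A_{k+1}\ge\lambda_0,\ |p_{k+1}|\le1)\ge2\lambda_0^{-q}\qquad(|x'|\le M).$$
This forces $\lambda_0>1$. Given $x\ge2$, iterate the bound $\lceil\log x/\log\lambda_0\rceil$ times. We obtain an integer $k'\le C\log x$ with
$$\mathbb P^{x'}(A_{k'}\ge x,\ |p_{k'}|\le1)\ge cx^{-q}\qquad(|x'|\le M). \tag{17}$$

Take $j=\lceil m^\alpha\rceil$ and $x^q=m^{1-\alpha}/\log^2m$. Since $T/\log m\to\infty$, eventually $k'\le T-2$. Lemma B.2 at level $k'$, (17) and the positivity of $w$ give
$$\mu_y\bigl(|\langle\phi,J_1\rangle|\ge c_0j^{-2}x\bigr)\ge cx^{-q}\qquad\text{for all unit }\phi\in\mathcal V.$$
In terms of the projection of $J_1$ onto $\mathcal V$, each event is a union of two half-spaces. Hence $s(2m)\le(2m+1)^{2j+2}$. Since $mx^{-q}/(j\log m)\to\infty$, (A3) shows that, with probability tending to one, the $j$th eigenvalue of $\widehat S_2$ is at least
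$$c\,x^{2-q}j^{-4}=m^{(2+3q)(\kappa_q-\alpha)/q-o(1)}\longrightarrow\infty .$$
On this event $\hat r\ge m^\alpha$ for large $m$. Lemma B.1 and (12) also give $\mathcal E(\widehat\Pi_r^\perp)\to0$ for $r\le m^\alpha$. This proves part 1.

**Part 2.** We have $\|H/W\|_{\rm HS}\le W$, and $\mathbb E_{\mu_y}W^q\le C$ for $q\in(1,q_*)$. Write $\mathrm E$ for expectation over the sample. Symmetrization gives
$$\mathrm E\|\widehat S_1-S_1\|_{\rm HS}\le\frac2m\,\mathrm E\Bigl(\sum_{l\le m}W_l^2\Bigr)^{1/2}\le\frac2m\Bigl(\sum_{l\le m}\mathrm EW_l^q\Bigr)^{1/q}\le Cm^{1/q-1}.$$
Since $\widehat\Pi_r$ maximizes $\operatorname{tr}(\Pi\widehat S_1)$ at rank $r$, we have, as in [5, Lemma 4.1],
$$\operatorname{tr}(\widehat\Pi_r^\perp S_1)\le\operatorname{tr}(\Pi_r^\perp S_1)+2\sqrt r\,\|\widehat S_1-S_1\|_{\rm HS}.$$
Now apply (3) and (15) to $S_1$. ∎

## Appendix F. Proof of Corollary 3.5

For part 1, put $\bar L=\mathbb E[L\mid\Pi^\perp v]$. Start both chains at the same point. In the steps that move the complement, give them the same $\Pi^\perp\xi$ and the same uniform acceptance variable.

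Each such step starts from $\mu_y$ and uses a prior-reversible proposal. Let stars mark values at the proposed point. The probability that the decision changes when $L$ is replaced by $\bar L$ is
$$Z^{-1}\mathbb E\bigl|\min(L,L^*)-L\min(1,\bar L^*/\bar L)\bigr|\le3Z^{-1}\mathbb E|L-\bar L|=6\,\mathcal E(\Pi^\perp). \tag{18}$$
To obtain the inequality, insert $\min(\bar L,\bar L^*)$ and use that both points have prior marginals under $\mathbb E$.

If no decision of either chain changes in $n$ iterations, their complementary components agree throughout. The exceptional probability is at most $12n\,\mathcal E(\Pi^\perp)$. By (12), $F$ is within $Cd(\Pi)$ in $L^1(\mu_y)$ of a function of $\Pi^\perp v$. Both chains are stationary, so (16) proves part 1.

For part 2, put $\epsilon=\mathcal E(\Pi)$. The measure $\mu_y^\Pi$ is a product over the two blocks and has the correct $\Pi v$ marginal. Hence $\mu_y$ is within $2\epsilon$ of the product of its own marginals. The exact conditional draw can therefore be coupled to a marginal draw independent of $v_0$, with failure probability at most $2\epsilon$.

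Next apply (18) with $\bar L=\mathbb E[L\mid\Pi v]$, for which $\bar L^*=\bar L$. It shows that the fresh prior draw on the complement is rejected with probability at most $6\epsilon$. Thus $(v_0,v_1)$ is within $8\epsilon$ of $\mu_y\otimes\mu_y^\Pi$, and within $9\epsilon$ of $\mu_y\otimes\mu_y$. Part 1 of Theorem 3.2 finishes the proof. ∎

## Appendix G. Proof of Theorem 5.1

Index states by steps, with $p_{-n_0}=0$ for $n_0=T/h$ and the first observation at step $0$. Put $g=1+hf'$, which lies in $[\frac78,\frac{11}{10}]$ by (6). For $n\le0$,
$$\frac{\partial p_0}{\partial v_n}=\sqrt h\,D_n,\qquad D_n=\prod_{l=n}^{-1}g(p_l).$$

**First moments.** We have $|x+hf(x)|\le0.9|x|+0.1$, and the transitions are Gaussian. Hence $\mathbb E|p_n|\le C$, $\mathbb P(|p_n|\le1)\ge c$ and $Z\ge c$, and (A4) applies. Put $\varphi_k(x)=\mathbb E^xp_k-p_\infty$. Differentiating along paths, and then differentiating the first transition density, gives
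$$\mathbb E^x\prod_{l<k}g(p_l)=\varphi_k'(x)=\frac{g(x)}{\sqrt h}\,\mathbb E^x[v_1\varphi_{k-1}(p_1)]\le C\vartheta^k(1+|x|).$$
So $\mathbb ED_n\le C\vartheta^{|n|}$. Since $g$ is bounded, the proofs of (12) and Lemma B.1 carry over with different positive exponents. They give
$$\mathcal E(\Pi_r^\perp)\le C\rho_r^{-c}. \tag{19}$$

**Second moments.** We claim that, for $|x|\le1$ and $k\ge0$,
$$\mathbb E^x\Bigl[w(p_k)\prod_{l<k}g(p_l)^2\Bigr]\ge ce^{k/40}. \tag{20}$$
Compare the chain with $p_{l+1}=0.8p_l+\sqrt h\,v_{l+1}$, and write $\widetilde{\mathbb E}$ for expectation under the latter. Then $\widetilde{\mathbb E}p_l^2\le\frac1{36}+0.64^l$.

By (6), the relative entropy of one transition from $x$ is $(0.2x+hf(x))^2/(2h)\le4.5x^2$. Also
$$\log g(x)\ge\log1.1-\tfrac87\bigl(1.1-g(x)\bigr)\ge\log1.1-0.7x^2,$$
and Jensen's inequality gives $\log w(x)\ge-C(1+x^2)$. Change measure and apply Jensen's inequality again. The logarithm of the left side of (20) is at least
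$$k\bigl(2\log1.1-5.9/36\bigr)-C\ge k/40-C .$$

**Eigenvalues.** Let $\phi$ be supported in $-n_0+2\le n\le-1$, and put $X=\sum_n\phi_nD_n$. Then $\langle\phi,S_2\phi\rangle\ge h\sigma^{-2}\,\mathbb E_{\mu_y}X^2$.

For $n\le0$, let $\mathcal G_n=\sigma(p_l:l\ge n)$. The likelihood is $\mathcal G_n$-measurable, so conditional laws given $\mathcal G_n$ are the same under the prior and the posterior. The variables $X_n=\mathbb E[X\mid\mathcal G_n]$ thus form a reverse martingale under both. By the Markov property,
$$X_{n-2}-X_{n+1}=D_{n+1}\bigl[\phi_n\,g(p_n)+\zeta\,g(p_{n-1})g(p_n)-\zeta'\bigr],$$
where $\zeta$ is a function of $p_{n-2}$ and $\zeta'$ is $\mathcal G_{n+1}$-measurable.

Condition on $p_{n-2}$ and $\mathcal G_{n+1}$. If $|p_{n-2}|\le1$ and $|p_{n+1}|\le1$, the pair $(p_{n-1},p_n)$ has conditional density at least $c$ on $[-1,1]^2$. The functions $g(x')$, $g(x)g(x')$ and $1$ are linearly independent on this square. The bracket therefore has conditional second moment at least $c\phi_n^2$, whatever the values of $\zeta$ and $\zeta'$. By (20),
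$$\mathbb E_{\mu_y}(X_{n-2}-X_{n+1})^2\ge c\phi_n^2\,\mathbb E\bigl[LD_{n+1}^2;\ |p_{n-2}|\le1,\ |p_{n+1}|\le1\bigr]\ge c\,\phi_n^2\,e^{|n|/40}.$$
Sum over $n$. The martingale increments are orthogonal and each occurs at most three times, so
$$3\,\mathbb E_{\mu_y}X^2\ge c\sum_n\phi_n^2\,e^{|n|/40}.$$

Finally, put $l=k-\tau/h-1\ge1$. The vectors supported in $-n_0+2\le n\le-l$ form a space of dimension $N-k$. The min–max principle gives $\rho_{N-k}\ge ce^{k/40}$, and (19) gives the second assertion. ∎
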